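# Risk Aversion and Decomposition: How Often Must a Scenario Be Solved?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many times a decomposition method must solve the same second-stage problem of a risk-averse two-stage stochastic linear program. The recourse functions are finite, normalized, and depend on $r$ linking constraints. The numbers of scenarios and first-stage variables are unrestricted. We construct a multicut method that reaches accuracy $\varepsilon$ with an average of $O(r\ln(1/\varepsilon))$ solves per scenario, for every coherent risk measure. For a law-invariant measure, a variant solves no scenario more than $O(r\ln(1/\delta))$ times, where $\delta$ is the least probability of an event whose indicator has risk at least $\varepsilon/4$. We then prove a lower bound of the same form for all deterministic methods, provided that $r$ and $1/\varepsilon$ are large relative to $\ln(1/\delta)$. It has $\sqrt\varepsilon$ in place of $\varepsilon/4$ and loses a factor $O(\ln\ln(1/\delta))$. We apply both bounds to semideviations and to the Average Value at Risk.

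## 1 Introduction

Our purpose is to determine whether risk aversion makes a two-stage problem harder to decompose. We work in the model of Miller and Ruszczyński [7]. Their two methods, like the risk-neutral predecessors [2, 9, 11], learn about a scenario by solving its second-stage problem, and they do so for every scenario at every feasible iterate. We allow a method to choose which scenario to solve, and we study its *load*, the number of solves of its busiest scenario.

The load turns out to be governed by rare events. Let $e^{-\Lambda(\varepsilon)}$ be the least probability of an event whose indicator has risk at least $\varepsilon$, under a law-invariant coherent measure. For normalized problems with finite recourse functions and $r$ linking constraints, we prove that the optimal deterministic load at accuracy $\varepsilon$ lies, up to absolute constants, between

$$
\frac{r\,\Lambda(\sqrt\varepsilon)}{\ln\big(4\Lambda(\sqrt\varepsilon)/\ln(1/\varepsilon)\big)}
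\qquad\text{and}\qquad r\,\Lambda(\varepsilon/4).
$$

The lower bound requires $r$ and $1/\varepsilon$ to exceed fixed polynomials in $\Lambda(\sqrt\varepsilon)$. In that range, replacing the expectation by the mean–semideviation of order $p$, with unit coefficient, multiplies the optimal load by a factor of order between $p/\ln(2p)$ and $p$. The average number of solves can be kept at $O(r\ln(1/\varepsilon))$ for every coherent measure.

Section 2 specifies the model. In section 3 we prove an inequality for ellipsoids inscribed in a cone. Section 4 uses it to construct a multicut method and to obtain the upper bounds. In section 5 we prove the lower bound, and section 6 evaluates the bounds for mean–risk models.

The closest earlier results concern sums of convex functions, each depending on $r_i$ variables. Dong et al. [4] minimize such a sum with $O(m\ln(m/\varepsilon))$ subgradient calls, where $m=\sum_i r_i$. They suggest reading this as roughly $r_i$ calls per function, but their theorem bounds only the total. Ghadiri et al. [5] bound a weighted total, with the weights fixed in advance. We bound an exponential moment of the counts, which controls all of them simultaneously. Classical cutting plane bounds [8, 10] grow with the number of first-stage variables, while ours do not. For smooth or structured nonsmooth costs, Lan and Zhang [6] show that risk aversion does not change the order of the number of communication rounds. Our lower bound shows that it does change the load.

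We take from [4] the idea of maintaining inner and outer approximations, and from [10] the use of inscribed ellipsoids. Multiplicative reweighting is familiar from [3]. The lower bound combines a resisting oracle [8] with nested sets of the kind used in online load balancing [1]. We count only second-stage solves. Our convex master problems are assumed to be solved exactly and, unlike [4, 5], we make no claim about running time.

## 2 The Model

We use the nested formulation of [7, sec. 4]. There are $N$ first-stage scenarios with probabilities $p_i>0$, a nonempty polytope $X\subset\mathbb R^{n_x}$, and a cost matrix $C$ with rows $c_i^{\mathsf T}$. The first-stage coherent risk measure is $\rho_1(U)=\max_{\mu\in\mathscr A}\langle\mu,U\rangle$, where $\mathscr A$ is a closed convex set of probability vectors. The problem is

$$
\min_{x\in X}\ f(x),\qquad f(x)=\rho_1\big(Cx+V(x)\big). \tag{1}
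$$

Suppose that $x$ enters only $r$ of the second-stage constraints, called the *linking constraints*, through an $r\times n_x$ matrix $T_i$. Then $V_i(x)=v_i(T_ix)$, where

$$
v_i(u)=\inf\big\{\rho_{2i}(Q_iy):\ W_iy=h_i-(u,0),\ y\ge0\big\},\qquad u\in\mathbb R^r. \tag{2}
$$

The coherent measure $\rho_{2i}$ evaluates the uncertainty that remains after the second-stage decision.

**Assumption 1.** *For every $i$ we have $T_iX\subset[-1,1]^r$. The function $v_i:\mathbb R^r\to\mathbb R$ is convex and $1$-Lipschitz in $\|\cdot\|_\infty$, and $|v_i|\le1$ on $[-1,1]^r$.*

This assumption is in force throughout. If the functions (2) are finite everywhere, they are Lipschitz by Hoffman's bound, and the assumption only fixes the units. Our upper bounds use no other property of (2).

A *decomposition method* is a deterministic procedure that knows the first-stage data $X$, $C$, $T_i$, $p_i$ and $\rho_1$. It accesses the second stage only through *solves*. In a solve, it selects a scenario $i$ and a point $u\in\mathbb R^r$, and receives $v_i(u)$ and an arbitrary subgradient $\pi\in\partial v_i(u)$. Up to sign, $\pi$ is a vector of multipliers of the linking constraints. The method eventually returns a point of $X$. We write $k_i$ for the number of solves of scenario $i$, so the load is $\max_i k_i$.

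Now let $\rho$ be a law-invariant coherent risk measure on an atomless probability space. It induces a measure $\rho_1$ on every finite space. We denote by $k^*(\rho,r,\varepsilon)$ the least load with which a method can guarantee an $\varepsilon$-optimal solution of (1), whatever $N$, $n_x$ and the other data may be.

Let $\varphi(t)$ be the risk of the indicator of an event of probability $t$. This function is nondecreasing. If the scenarios are equally likely, $U\ge0$, and $R$ is a nonempty set of scenarios, then

$$
\rho_1(U)\ \ge\ \rho_1(U\mathbf 1_R)\ \ge\ \varphi(P[R])\,\mathbb E[U\mid R]. \tag{3}
$$

The second inequality follows from convexity and homogeneity, by averaging over the permutations of $R$. Taking for $R$ the whole space gives $\varphi(t)\ge t$ for rational $t$, and hence for all $t$. For $\varepsilon\in(0,1)$ define

$$
\delta(\varepsilon)=\inf\{t\in(0,1]:\varphi(t)\ge\varepsilon\},\qquad \Lambda(\varepsilon)=\ln\frac1{\delta(\varepsilon)} .
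$$

Thus $\ln(1/\varepsilon)\le\Lambda(\varepsilon)\le\infty$. All constants in $O(\cdot)$ below are absolute.

## 3 Ellipsoids Inscribed in a Cone

Let $\mathscr K\subset\mathbb R^d$ be a closed convex cone containing no line, and let $\mathbb B$ be the Euclidean unit ball. The *depth* of a point $z\in\mathscr K$ is

$$
g_{\mathscr K}(z)=\max\big\{(\det B)^{1/d}:\ B\succeq0,\ z+B\mathbb B\subset\mathscr K\big\}.
$$

The feasible pairs $(z,B)$ form a convex cone, and $(\det B)^{1/d}$ is concave. Hence $g_{\mathscr K}$ is concave, positively homogeneous, and superadditive. Let $\mathscr K^*$ be the set of vectors $a$ with $\langle a,\cdot\rangle\ge0$ on $\mathscr K$. Writing $\Sigma=B^2$, we have

$$
g_{\mathscr K}(z)^{2d}=\max\big\{\det\Sigma:\ \Sigma\succeq0,\ a^{\mathsf T}\Sigma a\le\langle a,z\rangle^2\ \text{ for all } a\in\mathscr K^*\big\}. \tag{4}
$$

The next lemma is a conic variant of the volume inequality of [10]. Put $\gamma=(9/8)^{1/(2d)}$.

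**Lemma 2.** *Let $z\in\mathscr K$ and $b\in\mathbb R^d$ be nonzero, with $\langle b,z\rangle\le0$, and let $\mathscr K'=\{y\in\mathscr K:\langle b,y\rangle\ge0\}$. For every $z'\in\mathscr K'$ and all sufficiently small $\tau>0$,*

$$
g_{\mathscr K}(z+\tau z')\ \ge\ g_{\mathscr K}(z)+\tau\gamma\, g_{\mathscr K'}(z').
$$

*Proof.* By concavity, it suffices to find one such $\tau$. If $g_{\mathscr K'}(z')=0$, the claim follows from superadditivity. Otherwise, let $\Sigma'\succ0$ attain (4) for $\mathscr K'$ and $z'$.

Suppose $g_{\mathscr K}(z)=0$. The matrix $\tau^2\Sigma'+zz^{\mathsf T}$ is feasible in (4) at $z+\tau z'$. Its determinant is $\tau^{2d}(1+\tau^{-2}z^{\mathsf T}\Sigma'^{-1}z)\det\Sigma'$, so every small $\tau$ works.

Now suppose that both depths are positive, and rescale $z'$ to make them equal. An invertible linear change of coordinates multiplies all depths by the same factor. We may therefore assume that the optimal matrices in (4) are $I$ for $z$ and $D^2$ for $z'$, where $D$ is positive diagonal and $\det D=1$. Let $\bar z=(z+z')/2$. It is enough to show that $g_{\mathscr K}(\bar z)^{2d}\ge9/8$, because then $g_{\mathscr K}(z+z')\ge2\gamma\ge1+\gamma$.

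Let $\lambda$ be the smallest diagonal entry of $D$. If $\lambda\le1/2$, we use $B=(I+D)/2$, which is feasible at $\bar z$. It satisfies

$$
\det B^2=\prod_{j=1}^d\frac{(1+D_{jj})^2}{4D_{jj}}\ge\frac{(1+\lambda)^2}{4\lambda}\ge\frac98 .
$$

If $\lambda>1/2$, put $e=z'-z$. We have

$$
\|Db\|_2\le\langle b,z'\rangle\le\langle b,e\rangle\le\|Db\|_2\|D^{-1}e\|_2 .
$$

Thus $\|D^{-1}e\|_2\ge1$ and $e^{\mathsf T}D^{-1}e\ge\lambda>1/2$. For every $a\in\mathscr K^*$,

$$
\langle a,\bar z\rangle^2=\langle a,z\rangle\langle a,z'\rangle+\tfrac14\langle a,e\rangle^2
\ge\|a\|_2\|Da\|_2+\tfrac14\langle a,e\rangle^2\ge a^{\mathsf T}\big(D+\tfrac14ee^{\mathsf T}\big)a .
$$

The last matrix is therefore feasible in (4) at $\bar z$, and its determinant is $1+\frac14e^{\mathsf T}D^{-1}e\ge9/8$. □

## 4 A Balanced Multicut Method

Fix $\varepsilon\in(0,1/2]$, and put $\eta=\varepsilon/7$ and $d=r+2$. Let $(u_i^\ell,v_i^\ell,\pi_i^\ell)$ be the points, values and subgradients recorded so far for scenario $i$. All these points will lie in $[-1,1]^r$. Define

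$$
\mathscr M_i=\big\{(\pi,\alpha):\ \|\pi\|_1\le1,\ |\alpha|\le2,\ \langle\pi,u_i^\ell\rangle+\alpha\le v_i^\ell\ \text{ for all }\ell\big\},
$$

and the two models

$$
\underline v_i(u)=\max\Big\{-1,\ \max_\ell\big[v_i^\ell+\langle\pi_i^\ell,u-u_i^\ell\rangle\big]\Big\},\qquad
\overline v_i(u)=\max_{(\pi,\alpha)\in\mathscr M_i}\big[\langle\pi,u\rangle+\alpha\big].
$$

Every tangent of $v_i$ at a point of the cube belongs to $\mathscr M_i$, so $\underline v_i\le v_i\le\overline v_i$ on the cube. Let $\underline f$ and $\overline f$ be the optimal values of (1) with all $v_i$ replaced by $\underline v_i$ and by $\overline v_i$, respectively.

We also keep a primal and a dual cone in $\mathbb R^d$ for each scenario. They use the norms

$$
\|(u,w,t)\|'=\max\{\|u\|_\infty,|w|,|t|\},\qquad \|(s,\beta,t)\|''=\max\{\|s\|_1,|\beta|,|t|\},
$$

and are given by

$$
\begin{aligned}
\mathscr K_i'&=\big\{z=(u,w,t):\ \|z\|'\le4t,\ \ w\ge tv_i^\ell+\langle\pi_i^\ell,u-tu_i^\ell\rangle\ \text{ for all }\ell\big\},\\
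\mathscr K_i''&=\big\{z=(s,\beta,t):\ \|z\|''\le4t,\ \ \langle s,u_i^\ell\rangle+\beta\le tv_i^\ell\ \text{ for all }\ell\big\}.
\end{aligned}
$$

Let $g_i'$ and $g_i''$ be the depths in these cones, each divided by the largest value of $(\det B)^{1/d}$ for which $B\mathbb B$ lies in the unit ball of the corresponding norm.

If a cone contains the ball of radius $\tau$ around $z$, in its own norm, then the normalized depth of $z$ is at least $\tau$. On the other hand, a point with last coordinate $t$ has normalized depth at most $8t$. Indeed, an inscribed ellipsoid centered there has last coordinate in $[0,2t]$, so it lies in the ball of radius $8t$ around the origin. By symmetry, so does its translate centered at the origin.

Each scenario has two counters $k_i'$ and $k_i''$, with $k_i=k_i'+k_i''$. The *master problem*, in the variables $x,w,\mu,s,\beta,t$, is

$$
\begin{aligned}
\max\quad&\sum_{i=1}^N\Big[p_i\gamma^{k_i'}g_i'(T_ix,w_i,1)+\gamma^{k_i''}g_i''(s_i,\beta_i,t_i)\Big]\\
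\text{s.t.}\quad&\rho_1(Cx+w)+\eta\sum_{i=1}^Np_iw_i\le\min_{\tilde x\in X}\Big\{\langle\mu,C\tilde x\rangle+\sum_{i=1}^N\big(\langle s_i,T_i\tilde x\rangle+\beta_i\big)\Big\},\\
&(T_ix,w_i,1)\in\mathscr K_i',\quad(s_i,\beta_i,t_i)\in\mathscr K_i'',\quad t_i=\mu_i+\eta p_i,\quad i=1,\dots,N,\\
&x\in X,\quad\mu\in\mathscr A .
\end{aligned} \tag{5}
$$

With the matrices $B$ included as variables, it maximizes a continuous concave function over a compact convex set. Its first constraint reverses the weak duality inequality. The primal and dual proposals must therefore conflict in some scenario, and that is the scenario we solve.

**Balanced Multicut Method**

**Step 0:** Set $k_i'=k_i''=0$ for all $i$.

**Step 1:** If $\overline f-\underline f\le\varepsilon$, stop and return a point of $X$ attaining $\overline f$.

**Step 2:** Solve the master problem (5).

**Step 3:** Select a scenario $i$ with
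$$t_iw_i\le\langle s_i,T_ix\rangle+\beta_i. \tag{6}$$
Solve it at $T_ix$, and add the result to both its models and both its cones.

**Step 4:** If $v_i(T_ix)\ge w_i$, increase $k_i'$ by 1; otherwise increase $k_i''$ by 1. Go to Step 1.

The point returned is $\varepsilon$-optimal, since its objective value is at most $\overline f$ and $\underline f\le\min_Xf$. To see that Step 3 is possible, take $\tilde x=x$ in the first constraint of (5) and use $\rho_1(Cx+w)\ge\langle\mu,Cx+w\rangle$. This gives the sum of the inequalities (6) over all $i$, so at least one of them holds.

**Lemma 3.** *If $\overline f-\underline f>\varepsilon$, then (5) is feasible and its optimal value is at least $\frac{\eta^2}{2}\sum_ip_i\gamma^{k_i/2}$.*

*Proof.* Consider the vectors $(\mu_i,\mu_i\pi_i,\mu_i\alpha_i)_{i\le N}$ with $\mu\in\mathscr A$ and $(\pi_i,\alpha_i)\in\mathscr M_i$. They form a compact convex set, namely the part of the product of the cones generated by $\{1\}\times\mathscr M_i$ in which $\mu\in\mathscr A$. By the minimax theorem, one of them satisfies

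$$
\sum_i\mu_i\big(c_i^{\mathsf T}\tilde x+\langle\pi_i,T_i\tilde x\rangle+\alpha_i\big)\ge\overline f\qquad\text{for all }\tilde x\in X.
$$

Let $x$ attain $\underline f$, and set

$$
w_i=\underline v_i(T_ix)+\eta,\qquad (s_i,\beta_i,t_i)=(\mu_i+\eta p_i)\,(\pi_i,\ \alpha_i-\eta,\ 1).
$$

The left side of the first constraint of (5) is at most $\underline f+\eta+\eta(1+\eta)$. Its right side is at least $\overline f-\eta-\eta(3+\eta)$. The constraint holds because $6\eta+2\eta^2\le\varepsilon$.

The points $(T_ix,w_i,1)$ and $(\pi_i,\alpha_i-\eta,1)$ satisfy all cuts of their cones with slack at least $\eta$. A perturbation of norm $\eta/4$ changes each slack by at most $\eta$. It also preserves the norm constraint, since $2+\eta+\eta/4\le4(1-\eta/4)$. Hence the point we constructed is feasible, with $g_i'\ge\eta/4$ and $g_i''\ge t_i\eta/4\ge p_i\eta^2/4$. It remains to use $\gamma^{k_i'}+\gamma^{k_i''}\ge2\gamma^{k_i/2}$. □

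**Theorem 4.** *Suppose Assumption 1 holds and $\varepsilon\in(0,1/2]$. For every coherent $\rho_1$, the Balanced Multicut Method stops at an $\varepsilon$-optimal point, and*

$$
\sum_{i=1}^Np_i\exp\Big(\frac{k_i}{34(r+2)}\Big)\le\Big(\frac{42}{\varepsilon}\Big)^2. \tag{7}
$$

*In particular, $\sum_ip_ik_i=O\big(r\ln\frac1\varepsilon\big)$, and $k_i=O\big(r\ln\frac1{\varepsilon p_i}\big)$ for every $i$.*

*Proof.* We show that the optimal value of (5) never increases, although its weights do. Let $y$ be the solution found in Step 2, with value $F$. Let $y^+$ be any feasible point of the next master problem, with value $F^+$ in that problem.

If $k_i'$ was increased, the new cut of $\mathscr K_i'$ has slack $w_i-v_i(T_ix)\le0$ at $y$. If $k_i''$ was increased, the new cut of $\mathscr K_i''$ has slack

$$
t_iv_i(T_ix)-\langle s_i,T_ix\rangle-\beta_i\le t_i\big(v_i(T_ix)-w_i\big)\le0,
$$

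by (6). In both cases the point of the cone is nonzero, since its last coordinate is positive. Thus Lemma 2 applies to the one term of the objective whose weight was multiplied by $\gamma$.

The point $(y+\tau y^+)/(1+\tau)$ is feasible in the old master problem. We estimate its value there using homogeneity, with Lemma 2 for the distinguished term. For the other terms we use superadditivity and the fact that depths can only decrease when a cone shrinks. For small $\tau>0$, the value is at least $(F+\tau F^+)/(1+\tau)$. As $y$ was optimal, $F^+\le F$.

The first master problem has value at most $8\sum_i(p_i+t_i)=8(2+\eta)\le17$. By Lemma 3, whenever Step 2 is reached,

$$
\sum_ip_i\gamma^{k_i/2}\le34/\eta^2 .
$$

Therefore the method stops. The last solve multiplies this sum by at most $\gamma^{1/2}<1.01$. Since $\gamma^{1/2}\ge e^{1/(34d)}$, we obtain (7). The remaining assertions follow from Jensen's inequality and from keeping a single term of (7). □

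The proof also allows the dimension $r_i$ to depend on the scenario, with $\gamma$ adjusted accordingly. For equal probabilities it then gives $k_i=O(r_i\ln(N/\varepsilon))$ for all $i$ at once.

By (7), heavily used scenarios have small total probability. We can abandon them once the risk measure is no longer sensitive to an event that rare.

**Theorem 5.** *For every law-invariant coherent $\rho$ and every $\varepsilon\in(0,1/2]$,*
$$k^*(\rho,r,\varepsilon)=O\big(r\,\Lambda(\varepsilon/4)\big).$$

*Proof.* We may assume that $\delta=\delta(\varepsilon/4)>0$. Let $K$ be the least integer with $e^{K/(34d)}>(84/\varepsilon)^2/\delta$. Since $\Lambda(\varepsilon/4)\ge\ln(4/\varepsilon)$, we have $K=O(r\Lambda(\varepsilon/4))$.

Run the method with accuracy $\varepsilon/2$. When a scenario has been solved $K$ times, *freeze* it: fix its current lower model, and answer all later requests from that model. The load is then at most $K$.

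A frozen model satisfies Assumption 1 and agrees with all earlier answers for its scenario. The whole run is thus a valid run on the problem in which each scenario that is ever frozen has $v_i$ replaced by its frozen model. Call the objective of this problem $\tilde f$. By Theorem 4, the method returns an $\varepsilon/2$-minimizer of $\tilde f$.

By (7), the frozen set $R$ satisfies $P[R]<\delta$, so $\rho_1(\mathbf 1_R)<\varepsilon/4$. Since $0\le v_i-\underline v_i\le2$ on the cube,

$$
\tilde f\le f\le\tilde f+2\rho_1(\mathbf 1_R)\le\tilde f+\varepsilon/2\qquad\text{on }X.
$$

The point returned is therefore $\varepsilon$-optimal for $f$. □

## 5 Lower Bounds

We construct problems in which the work concentrates on nested sets of scenarios $S_1\supset\dots\supset S_J$, each a fraction $q$ of the preceding one. To identify $S_{j+1}$, a method must make an average of order $r$ new solves per scenario of $S_j$. We write $[n]=\{1,\dots,n\}$.

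**Proposition 6.** *Let $\rho$ be law invariant and coherent. Let $J\ge2$ be an integer, let $q\le2^{-8}$ be a power of $1/2$, and let $r\ge100J\ln J$. Let $m$ be the power of two in $[J^2,2J^2)$, and put $M=m/q$. There are first-stage data with $N=(M(M-1))^J$ equally likely scenarios that have the following property. Every method whose load on these data never exceeds $rJ/256$ returns, for some second-stage problems, a point $x$ with*

$$
f(x)-\min_Xf\ \ge\ \varphi(q^J)\,\frac{e^{-192qJ}}{72J^2}.
$$

*Proof.* The proof has five parts.

*The recourse functions.* Let $\nu=\lceil16\ln m\rceil$, so that $\nu\le50\ln J$. Choose $\zeta_1,\dots,\zeta_m\in\{-1,1\}^\nu$ with pairwise scalar products at most $\nu/2$. Such vectors exist because, by Hoeffding's inequality, a random pair violates the condition with probability at most $e^{-\nu/8}\le m^{-2}$.

Let $n$ be the largest multiple of 32 not exceeding $r/2$. Then $n\ge r/4$ and $J\nu+n\le r$. Ignoring unused coordinates, write $u=(A_1,\dots,A_J,b)$ with $A_j\in\mathbb R^\nu$ and $b\in\mathbb R^n$. Define the linear *pieces*

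$$
\psi_{\omega,t}(u)=\frac1\nu\sum_{j=1}^J\langle\zeta_{\omega_j},A_j\rangle-b_t,\qquad\omega\in[m]^J,\quad t\in[n].
$$

Each function $(J+1)v_i$ will be the maximum of zero and some of these pieces. Such a $v_i$ satisfies Assumption 1. It has the form (2) with a deterministic cost: the linking constraints copy $u$ into second-stage variables, and an epigraph variable is minimized.

For $j\in[J]$, $\sigma\in[m]$ and $B\subset[n]$ with $|B|=n/2$, let $u(j,\sigma,B)$ be the point with $A_j=\zeta_\sigma$, all other $A_l=0$, and $b=(\mathbf 1+\mathbf 1_B)/2$. Put $\bar\psi_\omega=\frac1n\sum_t\psi_{\omega,t}$. At the point $u(j,\sigma,B)$ we have:

- (a) $\psi_{\omega,t}\le0$, unless $\omega_j=\sigma$ and $t\notin B$;
- (b) $\bar\psi_\omega=1/4$ if $\omega_j=\sigma$, and $\bar\psi_\omega\ge-2$ in all cases.

*The scenarios.* Identify $[M]$ with the field of $M$ elements, and let $\Theta$ be the set of its affine permutations. If $a\ne a'$ and $\theta$ is uniform in $\Theta$, then $(\theta(a),\theta(a'))$ is uniform among ordered pairs of distinct elements. The scenarios are the sequences $i=(\theta_1,\dots,\theta_J)\in\Theta^J$. Define the disjoint events

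$$
G_j(a)=\{i:\theta_j(a)>M/2\},\qquad H_j(a)=\{i:\theta_j(a)\le m\},
$$

which have probabilities $1/2$ and $q$.

A sequence of *labels* $a_1,\dots,a_J\in[M]$ determines sets $S_j$ and *keys* $\sigma_j:S_j\to[m]$. The set $S_1$ contains all scenarios, $\sigma_1=1$, and

$$
S_{j+1}=S_j\cap H_j(a_j),\qquad\sigma_{j+1}(i)=\theta_j(a_j).
$$

*The first stage.* A *plan* consists of:

- a sequence of labels;
- for each $j$, a set $U_j$ obtained from $S_j\cap G_j(a_j)$ by omitting at most $|S_j|/8$ scenarios;
- for each $i\in\bigcup_jU_j$, a set $B_i\subset[n]$ of size $n/2$.

The sets $U_j$ are disjoint, since $U_j\subset S_j\setminus S_{j+1}$. The plan assigns the point $u(j,\sigma_j(i),B_i)$ to each $i\in U_j$, and the origin to all other scenarios. Let $X$ be the unit simplex with one coordinate per plan. The columns of $T_i$ are the points that the plans assign to $i$, and $C=0$. Thus $f\ge0$.

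*The adversary.* Put $K=nJ/64\ge rJ/256$. Initially every scenario has all pieces. Fix an order on the pieces and the zero function, and answer each solve with the first available one attaining the maximum. We shall delete only pieces that have not been returned for the scenario in question. The history is then always a valid run on the current problem, so $k_i\le K$ throughout.

Let $k_i(j,\sigma)$ be the number of solves of scenario $i$ answered so far by a piece with $\omega_j=\sigma$. We fix the labels in $J$ phases. When phase $j$ starts, $a_1,\dots,a_{j-1}$ are fixed, and we shall ensure that

$$
\mathbb E\big[k_i(j,\sigma_j(i))\mid S_j\big]\le n/32, \tag{8}
$$

where the expectation is over $i$. This is trivial for $j=1$. The phase ends after $n|S_j|/32$ further solves in $S_j$, in which case we call it *complete*. It ends earlier if the method stops or has already stopped.

At the end of the phase the left side of (8) is at most $n/16$. Hence at most $|S_j|/8$ scenarios of $S_j$ have $k_i(j,\sigma_j(i))>n/2$. Call them *exhausted*.

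We now choose $a_j$. For $j<J$ and $a\in[M]$, set

$$
\bar k(a)=\mathbb E\big[k_i\mid S_j\cap H_j(a)\big],\qquad
\kappa(a)=\mathbb E\big[k_i(j+1,\theta_j(a))\mid S_j\cap H_j(a)\big].
$$

All the sets $S_j\cap H_j(a)$ have size $q|S_j|$. For each $i$ and each $\sigma\in[m]$, exactly one label satisfies $\theta_j(a)=\sigma$. Since $\sum_\sigma k_i(j+1,\sigma)\le k_i$, we obtain

$$
\frac1M\sum_a\bar k(a)=\mathbb E[k_i\mid S_j],\qquad\frac1M\sum_a\kappa(a)\le\frac Km .
$$

Call $a$ *admissible* if $\kappa(a)\le n/32$. For $j=J$, call every label admissible. By Markov's inequality, the fraction of inadmissible labels is at most $32K/(nm)\le1/(2J)$. An admissible choice preserves (8).

If the phase is complete and $j<J$, choose an admissible $a_j$ with

$$
\bar k(a_j)\ge\mathbb E[k_i\mid S_j]-\frac K{2J}=\mathbb E[k_i\mid S_j]-\frac n{128}.
$$

Such a label exists because $\bar k(a)\le K$ for all $a$. Phase $J$ cannot be complete. If it were, all phases would be complete, and at its end we would have

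$$
\mathbb E[k_i\mid S_J]\ge\frac{Jn}{32}-\frac{(J-1)n}{128}>K .
$$

If the phase is not complete, the method has returned its point $x$. There are at least two admissible labels. Choose one of them as $a_j$ so that the plans whose $j$th label is $a_j$ have total weight at most $1/2$ in $x$. In particular, $a_J$ is chosen in this way.

In either case, let $U_j$ consist of the scenarios of $S_j\cap G_j(a_j)$ that are not exhausted. For $i\in U_j$, choose $B_i$ of size $n/2$ containing every $t$ for which a piece $\psi_{\omega,t}$ with $\omega_j=\sigma_j(i)$ has been returned for $i$. Delete from scenario $i$ all pieces with $\omega_j=\sigma_j(i)$ and $t\notin B_i$. None of them has been returned for this scenario.

After phase $J$ the problem is fixed. The chosen labels and sets form a plan, and by (a) all $V_i$ vanish at it. Hence $\min_Xf=0$.

*The returned point.* Let $\xi_j$ be the total weight, in $x$, of the plans whose first $j$ labels are not $(a_1,\dots,a_j)$. Then $\xi_0=0$ and $\xi_J\ge1/2$. Define

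$$
R_j=S_j\setminus\big(G_j(a_j)\cup H_j(a_j)\big).
$$

We have $|R_j|=(\frac12-q)|S_j|\ge\frac38|S_j|$, so $P[R_j]\ge q^J$. The set $R_j$ meets no $U_l$, and its scenarios have kept all their pieces. For $i\in R_j$ choose $\omega(i)\in[m]^J$ with $\omega_l(i)=\sigma_l(i)$ for $l\le j$. Then

$$
(J+1)\,\mathbb E[V_i(x)\mid R_j]\ \ge\ E_j(x):=\mathbb E\big[\bar\psi_{\omega(i)}(T_ix)\mid R_j\big].
$$

The function $E_j$ is linear, so we evaluate it at a single plan, with labels $a_l'$ and sets $U_l'$. If its first $j$ labels agree with ours, the plan assigns the origin to all of $R_j$, and $E_j=0$.

Suppose the labels first differ at $l\le j$. The plan then has the same sets $S_1,\dots,S_l$ and the same keys $\sigma_1,\dots,\sigma_l$ as ours. By (b), each scenario of $R_j$ falls into one of three cases:

- it belongs to $U_l'$ and contributes $1/4$;
- it belongs to $H_l(a_l')$ and contributes at least $-2$;
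- it is assigned the origin and contributes $0$.

The event $R_j$ involves $\theta_l$ only through $\theta_l(a_l)$. Therefore

$$
P[H_l(a_l')\mid R_j]\le\frac m{M-1}\le2q,
$$

and $E_j\ge-4q$. If $l=j$, we also have $P[G_j(a_j')\mid R_j]\ge1/2$, and the plan omits at most $|S_j|/8\le|R_j|/3$ scenarios. Then $U_j'$ covers at least one sixth of $R_j$, which gives $E_j\ge\frac1{24}-4q$.

Averaging over the plans with the weights $x$, we get

$$
E_j(x)\ge\frac{\xi_j-\xi_{j-1}}{24}-4q\,\xi_j .
$$

Let $\tau=(J+1)\max_j\mathbb E[V_i(x)\mid R_j]\ge0$. Since $96q\le1/2$,

$$
\xi_j\le\frac{\xi_{j-1}+24\tau}{1-96q}\le e^{192q}(\xi_{j-1}+24\tau).
$$

Consequently $1/2\le\xi_J\le24\tau Je^{192qJ}$. As $J+1\le3J/2$, some $j$ satisfies $\mathbb E[V_i(x)\mid R_j]\ge e^{-192qJ}/(72J^2)$. Inequality (3) completes the proof. □

We now choose $q$ and $J$ to fit the risk measure.

**Theorem 7.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\rho$ be law invariant and coherent, and put $\Lambda=\Lambda(\sqrt\varepsilon)$ and $L=\ln(1/\varepsilon)$. If*

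$$
\varepsilon\le\min\{\varepsilon_0,\Lambda^{-5}\}\qquad\text{and}\qquad r\ge20\Lambda\ln\Lambda, \tag{9}
$$

*then*

$$
k^*(\rho,r,\varepsilon)\ge\frac{c\,r\Lambda}{\ln(4\Lambda/L)} .
$$

*Proof.* Let $q$ be the power of $1/2$ with $L/(1024\Lambda)<q\le L/(512\Lambda)$. Since $\Lambda\ge L/2$, we have $q\le2^{-8}$ and $\ln(1/q)\le9\ln(4\Lambda/L)$.

Let $J$ be the largest integer with $J\ln(1/q)<\Lambda$. If $\varepsilon_0$ is small, then $\Lambda$ is large, so $J\ge2$ and $J\ge\Lambda/(2\ln(1/q))$. Moreover $J\le\Lambda/5$, which gives $r\ge100J\ln J$ and $192qJ\le0.075L$.

As $q^J>\delta(\sqrt\varepsilon)$, we have $\varphi(q^J)\ge\sqrt\varepsilon$. The error in Proposition 6 is therefore at least

$$
\frac{\varepsilon^{0.575}}{3\Lambda^2}\ge\frac{\varepsilon^{0.975}}3>\varepsilon,
$$

again for small $\varepsilon_0$. Hence $k^*(\rho,r,\varepsilon)>rJ/256$, and the estimate follows. □

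Some restriction such as (9) is unavoidable. Solving every scenario on a fine grid bounds $k^*$ by a function of $r$ and $\varepsilon$ alone, whereas $\Lambda$ can be arbitrarily large.

## 6 Application to Mean–Risk Models

We evaluate the bounds for the two families considered in [7], with risk coefficient $\varkappa=1$.

The mean–semideviation of order $p\ge1$ is

$$
\rho(U)=\mathbb E[U]+\big(\mathbb E[(U-\mathbb E[U])_+^p]\big)^{1/p}.
$$

Here $\varphi(t)=t+(1-t)t^{1/p}$, which lies between $t^{1/p}$ and $2t^{1/p}$. Hence $p\ln(1/\varepsilon)\le\Lambda(\varepsilon)\le p\ln(2/\varepsilon)$.

The mean plus the weighted deviation from quantile, with parameter $\alpha$, is the Average Value at Risk with tail probability $\alpha$. Here $\varphi(t)=\min\{1,t/\alpha\}$ and $\Lambda(\varepsilon)=\ln(1/(\alpha\varepsilon))$.

Substituting these values in Theorems 5 and 7 gives Table 1.

| Risk measure | Lower bound, under (9) | Upper bound |
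|---|---|---|
| Expectation | $rL$ | $rL$ |
| Mean–semideviation of order $p$ | $rpL/\ln(2p)$ | $rpL$ |
| Average Value at Risk | $\dfrac{r\,(L+\ln(1/\alpha))}{\ln(2+\ln(1/\alpha)/L)}$ | $r\,(L+\ln(1/\alpha))$ |

Table 1: The optimal load, up to absolute constants, with $L=\ln(1/\varepsilon)$.

Within the range (9), the first-order semideviation used in the experiments of [7] thus has the same optimal load as the expectation, up to a constant. For higher orders the ratio is unbounded.

For the worst-case measure $\Lambda$ is infinite, and the number of scenarios takes its place.

**Corollary 8.** *Let $\rho_1(U)=\max_iU_i$, with $N$ equally likely scenarios. For $\varepsilon\le1/2$, load $O(r\ln(N/\varepsilon))$ suffices. Conversely, there are an absolute constant $c>0$ and infinitely many $N$ such that, if $r\ge20\ln N$ and $\varepsilon\le c/\ln^2N$, every method guaranteeing accuracy $\varepsilon$ has worst-case load at least $c\,r\ln N/\ln\ln N$.*

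*Proof.* The upper bound is Theorem 4. For the lower bound, apply Proposition 6 with a power of two $J\ge256$ and $q=1/J$. Then $M=J^3$, so $5J\ln J\le\ln N\le6J\ln J$. Since $\varphi(q^J)=1$, a method with load at most $rJ/256$ makes an error of at least $e^{-192}/(72J^2)$ on some problem. Finally, $\ln N/(6\ln\ln N)\le J\le\ln N$. □

We have not closed the gap between $p/\ln(2p)$ and $p$, or the corresponding gaps for the other measures. The lower bounds use a very large number of first-stage variables, and we do not know whether they extend to randomized methods.

## References

[1] Azar, Y., J. Naor, and R. Rom, The competitiveness of on-line assignments, *Journal of Algorithms*, 18, 221–237, 1995.

[2] Birge, J. R., and F. V. Louveaux, A multicut algorithm for two-stage stochastic linear programs, *European Journal of Operational Research*, 34, 384–392, 1988.

[3] Clarkson, K. L., Las Vegas algorithms for linear and integer programming when the dimension is small, *Journal of the ACM*, 42, 488–499, 1995.

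[4] Dong, S., H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811, 2022.

[5] Ghadiri, M., Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, Improving the bit complexity of communication for distributed convex optimization, *Proceedings of STOC*, 2024; arXiv:2403.19146.

[6] Lan, G., and Z. Zhang, Optimal methods for convex risk averse distributed optimization, arXiv:2203.05117, 2022.

[7] Miller, N., and A. Ruszczyński, Risk-averse two-stage stochastic linear programming: modeling and decomposition, manuscript, July 29, 2009.

[8] Nemirovski, A. S., and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, Chichester, 1983.

[9] Ruszczyński, A., A regularized decomposition method for minimizing a sum of polyhedral functions, *Mathematical Programming*, 35, 309–333, 1986.

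[10] Tarasov, S. P., L. G. Khachiyan, and I. I. Erlikh, The method of inscribed ellipsoids, *Soviet Mathematics Doklady*, 37, 226–230, 1988.

[11] Van Slyke, R., and R. J.-B. Wets, L-shaped linear programs with applications to optimal control and stochastic programming, *SIAM Journal on Applied Mathematics*, 17, 638–663, 1969.
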